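# A short convergence proof for gradient methods with stepsizes between the Barzilai–Borwein stepsizes on strictly convex quadratics

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This paper gives a short proof of the theorem of Liu, Liu and Dong that their gradient method with approximate optimal stepsize is globally and *R*-linearly convergent for strictly convex quadratic minimization. The proof covers every stepsize between the two Barzilai–Borwein (BB) stepsizes. We measure the gradient in the norm defined by a large negative power of the Hessian. Jensen's inequality then gives one scalar two-step recurrence, from which both convergence statements follow without induction over the eigenvalues. If the condition number $\kappa$ exceeds 1, the first stepsize is exact and all later ones lie between the BB stepsizes, the recurrence also gives the factor $1-1/\kappa$, with an explicit constant depending only on $\kappa$.

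**KEYWORDS** Barzilai–Borwein (BB) method; approximate optimal stepsize; *R*-linear convergence; Jensen's inequality; strictly convex quadratic minimization

## 1. Introduction

This paper concerns the convergence of gradient methods on strictly convex quadratic functions. The steepest descent (SD) method [1] reduces the objective at every step. The Barzilai–Borwein (BB) method [2] is usually much faster, but both the objective and the gradient norm may increase, which complicates its analysis. Raydan [3] proved its global convergence by showing, one eigenvalue after another, that the components of the error tend to zero. Dai and Liao [4] refined this induction to obtain *R*-linear convergence. Friedlander et al. [5] and Dai [6] carried the componentwise analysis over to wider classes of stepsizes. Liu, Liu and Dong [7] proposed a gradient method with approximate optimal stepsize (GM_AOS), whose stepsize lies between the two BB stepsizes. They proved global convergence along the lines of [3] and referred to the argument of [4] for *R*-linear convergence. Dai et al. [8] treated convex combinations of the BB stepsizes by means of [6].

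The simplest earlier proof that we know, and the closest to ours, is that of Li and Sun [9], who obtained the factor $1-1/\kappa$ for the BB method, where $\kappa$ is the condition number. They distinguish two modes for each component, define one constant per eigenvalue recursively, and run a minimal counterexample argument over the iterations inside an induction over the eigenvalues. Li and Huang [10] extended these componentwise bounds to a broad class of stepsizes. Azmi and Kunisch [11] proved *R*-linear convergence of the BB method in Hilbert spaces. Recently, Yang and Yuan [12] used ergodic theory to determine the sharp asymptotic factor $(\kappa-1)/(\kappa+1)$ for each of the two fixed BB rules. They also gave two further proofs of *R*-linear convergence for fixed rules. One combines a Lyapunov function of the two extreme components with compactness and an induction over subsets of the spectrum [13]. The other applies a compactness argument to Raydan's theorem [14].

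Here we prove the convergence theorems of [7] by following a single quantity, $E_k=g_k^TA^{-p}g_k$, where $A$ is the Hessian, $g_k$ is the gradient and $p$ is large. After the starting steps, it satisfies

$$E_{k+1}\le q\max\{E_k,E_{k-1}\}$$

with a constant $q<1$. This gives global and *R*-linear convergence together, with no induction over the eigenvalues and no argument by contradiction or compactness. Only the spectral theorem and elementary inequalities are used.

Two ingredients are old. The observation that a long BB step requires the previous gradient to have weight on the small eigenvalues underlies [3,4,9]. Reading the normalized squared components of the gradient as a probability distribution goes back to Akaike [15], and moments of this distribution were used for methods without delay by Pronzato et al. [16]. Our contribution is to show that one negative moment of high order can replace the whole induction. We have not found this argument in the literature.

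Section 2 recalls GM_AOS and isolates the property of its stepsize that we need. Section 3 contains the convergence proof, followed by an explicit estimate. The last section discusses the result.

## 2. Gradient method with approximate optimal stepsize

Let $A\in R^{n\times n}$ be symmetric positive definite, with eigenvalues $0<\lambda_1\le\cdots\le\lambda_n$, and let $b\in R^n$. The problem

$$\min_{x\in R^n} f(x)=\frac12x^TAx-b^Tx \tag{2.1}$$

has the unique solution $x^*=A^{-1}b$. With $g_k=Ax_k-b$ and stepsizes $\alpha_k>0$, a gradient method satisfies

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_{k+1}=(I-\alpha_kA)g_k. \tag{2.2}$$

The iteration stops if $g_k=0$. Throughout, $\|\cdot\|$ is the Euclidean norm.

For $k\ge1$, put $s_{k-1}=x_k-x_{k-1}=-\alpha_{k-1}g_{k-1}$ and $y_{k-1}=g_k-g_{k-1}=As_{k-1}$. The BB stepsizes are

$$\alpha_k^{BB_1}=\frac{\|s_{k-1}\|^2}{s_{k-1}^Ty_{k-1}}=\frac{\|g_{k-1}\|^2}{g_{k-1}^TAg_{k-1}},\qquad
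\alpha_k^{BB_2}=\frac{s_{k-1}^Ty_{k-1}}{\|y_{k-1}\|^2}=\frac{g_{k-1}^TAg_{k-1}}{g_{k-1}^TA^2g_{k-1}}.$$

Their reciprocals are the Rayleigh quotients of $A$ at $g_{k-1}$ and $A^{1/2}g_{k-1}$. Together with the Cauchy–Schwarz inequality, this gives

$$\frac1{\lambda_n}\le\alpha_k^{BB_2}\le\alpha_k^{BB_1}\le\frac1{\lambda_1}. \tag{2.3}$$

GM_AOS [7] first computes $\widehat\alpha_k=\|g_k\|^2/g_k^TB_kg_k$, where $B_k$ is the BFGS update of a positive scalar matrix built from the last two steps. It then takes

$$\alpha_k=\min\left\{\alpha_k^{BB_1},\max\left\{\widehat\alpha_k,\alpha_k^{BB_2}\right\}\right\}. \tag{2.4}$$

Whatever the value of $\widehat\alpha_k$, this stepsize lies in $[\alpha_k^{BB_2},\alpha_k^{BB_1}]$. By (2.3), every stepsize in that interval satisfies

$$\frac1{\lambda_n}\le\alpha_k\le\alpha_k^{BB_1}. \tag{2.5}$$

Condition (2.5) is all that we use about the method. Since $B_k$ needs two earlier steps, the first stepsizes must be chosen separately. Theorem 3.1 allows them to be arbitrary positive numbers.

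## 3. Convergence analysis

We now prove that (2.5) implies global and *R*-linear convergence. Put $\kappa=\lambda_n/\lambda_1$ and $\theta=1-1/\kappa$. Write $g_k=\sum_{i=1}^nd_i^kv_i$, where $v_1,\dots,v_n$ are orthonormal and $Av_i=\lambda_iv_i$. By (2.2),

$$d_i^{k+1}=(1-\alpha_k\lambda_i)d_i^k. \tag{3.1}$$

If $\alpha\in[1/\lambda_n,1/\lambda_1]$, then $1-\kappa\le1-\alpha\lambda_i\le\theta\le\kappa-1$, so

$$|1-\alpha\lambda_i|\le\kappa-1,\qquad i=1,\dots,n. \tag{3.2}$$

For an exponent $p>0$, to be chosen later, define

$$E_k=g_k^TA^{-p}g_k=\sum_{i=1}^n\lambda_i^{-p}\left(d_i^k\right)^2.$$

**Lemma 3.1:** *If $k\ge1$ and $0<\alpha_k\le\alpha_k^{BB_1}$, then $\alpha_k^p\|g_{k-1}\|^2\le E_{k-1}$.*

***Proof:*** The numbers $w_i=(d_i^{k-1})^2/\|g_{k-1}\|^2$ are nonnegative and sum to one, and $1/\alpha_k^{BB_1}=\sum_iw_i\lambda_i$. Jensen's inequality for the convex function $t\mapsto t^{-p}$ on $(0,\infty)$ gives

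$$\alpha_k^p\le\Big(\sum_{i=1}^nw_i\lambda_i\Big)^{-p}\le\sum_{i=1}^nw_i\lambda_i^{-p}=\frac{E_{k-1}}{\|g_{k-1}\|^2}.\qquad\square$$

The next lemma rests on a simple alternative: each component is either contracted by the step or carries a small weight in $E_{k+1}$.

**Lemma 3.2:** *Let $k\ge1$, let $\alpha_{k-1}\in[1/\lambda_n,1/\lambda_1]$, and let $\alpha_k$ satisfy (2.5). Then for every $\sigma\ge1-\alpha_k\lambda_1$, and in particular for $\sigma=\theta$,*

$$E_{k+1}\le\sigma^2E_k+\frac{(\kappa-1)^4}{(1+\sigma)^p}E_{k-1}. \tag{3.3}$$

***Proof:*** Note that $\sigma\ge0$, since $\alpha_k\le1/\lambda_1$. If $\alpha_k\lambda_i\le1+\sigma$, then $|1-\alpha_k\lambda_i|\le\sigma$, and so $|d_i^{k+1}|\le\sigma|d_i^k|$. Otherwise $\lambda_i^{-p}<\alpha_k^p/(1+\sigma)^p$. Splitting the sum $E_{k+1}$ accordingly, we get

$$E_{k+1}\le\sigma^2E_k+\frac{\alpha_k^p\|g_{k+1}\|^2}{(1+\sigma)^p}.$$

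Applying (3.1) and (3.2) twice gives $\|g_{k+1}\|^2\le(\kappa-1)^4\|g_{k-1}\|^2$. Now (3.3) follows from Lemma 3.1. $\square$

**Theorem 3.1:** *Apply (2.2) to problem (2.1) from any starting point, with positive stepsizes satisfying (2.5) for all $k\ge k_0$, where $k_0\ge1$. Then either $x_k=x^*$ for some finite $k$, or there are $C>0$ and $\rho\in(0,1)$ such that*

$$\lambda_1\|x_k-x^*\|\le\|g_k\|\le C\rho^k\qquad\text{for all }k\ge0.$$

*In particular, GM_AOS is globally and R-linearly convergent for (2.1), and so is every gradient method with $\alpha_k\in[\alpha_k^{BB_2},\alpha_k^{BB_1}]$ for $k\ge k_0$.*

***Proof:*** Assume that the iteration does not stop. Then $\kappa>1$, since otherwise $I-\alpha_{k_0}A=0$. Hence $0<\theta<1$, and we can fix $p$ so large that

$$q=\theta^2+\frac{(\kappa-1)^4}{(1+\theta)^p}<1.$$

Lemma 3.2 with $\sigma=\theta$ gives

$$E_{k+1}\le q\max\{E_k,E_{k-1}\}\qquad\text{for all }k\ge k_0+1. \tag{3.4}$$

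Put $\rho=q^{1/4}$, and choose $M$ such that $E_k\le M\rho^{2k}$ for $0\le k\le k_0+1$. Since $q\rho^{2(k-1)}=\rho^{2(k+1)}$, inequality (3.4) extends this bound to all $k$. Finally, $\|g_k\|^2\le\lambda_n^pE_k$ and $g_k=A(x_k-x^*)$, so the assertion holds with $C=(\lambda_n^pM)^{1/2}$. $\square$

**Remark:** Theorem 3.1 contains Theorems 3.1 and 3.2 of [7] and the remark that follows them, so the proof of the convergence results of [7] is complete at this point.

The same lemma also recovers the factor of Li and Sun [9]. The bound they give for their constants is exponential in $n$, whereas the constant below does not involve $n$. The assumption on $\alpha_0$ holds for the exact stepsize $\|g_0\|^2/g_0^TAg_0$, which is the one used in the experiments of [7].

**Theorem 3.2:** *Apply (2.2) to problem (2.1) with $\kappa>1$. Suppose that $\alpha_0\in[1/\lambda_n,1/\lambda_1]$ and that (2.5) holds for all $k\ge1$. Then every iterate satisfies*

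$$\|g_k\|\le\kappa^{1+p/2}\Big(1-\frac1\kappa\Big)^k\|g_0\|,\qquad\text{where }\ p=\frac{5\ln\kappa}{\ln(1+\theta^2)}. \tag{3.5}$$

***Proof:*** Since $\|g_k\|^2\le\lambda_n^pE_k$ and $E_0\le\lambda_1^{-p}\|g_0\|^2$, it is enough to show that $E_k\le\kappa^2\theta^{2k}E_0$. This is clear for $k=0$. For $k=1$ it follows from (3.1), (3.2) and $\kappa-1=\kappa\theta$. Suppose that it holds for $k-1$ and $k$.

If $\alpha_k\lambda_n\le1+\theta$, then $|1-\alpha_k\lambda_i|\le\theta$ for all $i$, so $E_{k+1}\le\theta^2E_k$, as required. Otherwise $\alpha_k\lambda_1>(1+\theta)/\kappa=1-\theta^2$, and Lemma 3.2 applies with $\sigma=\theta^2$. As $(1+\theta^2)^p=\kappa^5$, it gives

$$E_{k+1}\le\theta^4\Big(E_k+\frac1\kappa E_{k-1}\Big)\le\Big(\theta^2+\frac1\kappa\Big)\kappa^2\theta^{2(k+1)}E_0.$$

Since $\theta^2+1/\kappa\le\theta+1/\kappa=1$, the bound holds for $k+1$. $\square$

**Remark:** If $\kappa\ge2$, then $\ln(1+\theta^2)\ge\ln(5/4)$, and so $p/2\le12\ln\kappa$. Also $\theta^k\le e^{-k/\kappa}$. Under the assumptions of Theorem 3.2 with $\kappa\ge2$, the stopping test $\|g_k\|\le\eta\|g_0\|$, where $0<\eta<1$, is therefore met within

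$$\left\lceil\kappa\Big(\ln\frac1\eta+\ln\kappa+12\ln^2\kappa\Big)\right\rceil$$

iterations, in every dimension.

## 4. Conclusion and discussion

We have derived the global and *R*-linear convergence of GM_AOS on strictly convex quadratics from the single recurrence (3.3). The proofs in [3,4,7,9] give priority to the small eigenvalues by treating them first in an induction. The weights $\lambda_i^{-p}$ build that priority into the norm, so that all components can be estimated at once.

The factor $1-1/\kappa$ cannot be improved under the assumptions of Theorem 3.2, because the choice $\alpha_k=1/\lambda_n$ with $g_0=v_1$ attains it. We do not claim that it is optimal for GM_AOS, and our argument does not recover the smaller asymptotic factor that [12] establishes for the fixed BB rules. Results for the BB rules that do not rely on finite dimension also appear in [11,12]. The point of (3.5) is that it is explicit and holds for arbitrary choices within (2.5). We have made no attempt to optimize its constant.
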